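# Rough Followers, White-Box Leaders: A Hölder Threshold for Partial Goldstein Stationarity in MPECs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mathematical programs with equilibrium constraints in which the leader knows its cost, a Lipschitz function with Lipschitz gradient, and observes the followers' response through exact queries. Fischer and Paccagnan introduced partial Goldstein stationarity for this setting. For a Lipschitz response and a fixed radius, they reach it with $O(d_x^{3/2}\varepsilon^{-5})$ queries. We determine how far the accuracy exponent and the Lipschitz assumption can be improved, among bounds polynomial in the dimension.

For $\beta$-Hölder responses with $1/2<\beta\le1$, every randomized algorithm needs $\widetilde\Omega(\varepsilon^{-2\beta/(2\beta-1)})$ queries in the worst case. This holds in dimension $O(\log^2(1/\varepsilon))$, however large the radius. At fixed radius, the bound is attained up to logarithms and a polynomial in the dimension. At $\beta=1/2$ no polynomial bound is possible. We also construct a strongly convex follower with a $1/2$-Hölder response for which, depending on the leader's cost, either no partial Goldstein point exists or the partial zeroth-order method performs exact gradient ascent.

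## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), a leader chooses $x$, the followers settle at an equilibrium $y^*(x)$, and the leader pays $F(x)=f(x,y^*(x))$. A toll-setter, for example, knows $f$ but can learn $y^*(x)$ only by posting the tolls $x$ and counting traffic. Such observations are the scarce resource.

Fischer and Paccagnan [1] exploit the knowledge of $f$. Their algorithm PZOS differentiates $f$ exactly and estimates only the Jacobian of $y^*$. Their *partial* Goldstein subdifferential likewise freezes $\nabla f$ at the current point and lets the Jacobian range over a ball of radius $\delta$. They prove the same rate for partial and ordinary Goldstein stationarity. Their analysis assumes a Lipschitz response, and it uses a smoothing radius of order $\varepsilon$ even when $\delta$ is large.

These two restrictions are related. Suppose that $y^*$ is $\beta$-Hölder. At a non-stationary point, a suitable step of length $r$ gains $\varepsilon r$ in the linearization of $f$, and may lose $r^{2\beta}$ to its curvature. Steps are therefore safe up to length about $\varepsilon^{1/(2\beta-1)}$. This suggests a total of $\varepsilon^{-p_\beta}$ steps, where
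$$p_\beta=\frac{2\beta}{2\beta-1}.$$

We prove that no algorithm avoids this count. There are two obstacles. First, the cost is public, so all the difficulty must be hidden in the response. Second, a large radius lets Jacobians from distant points enter the convex hull, and their cancellations tend to make every point stationary. We make three contributions.

**C1. A lower bound for every radius.** For $\beta\in(1/2,1]$, partial Goldstein stationarity requires $\widetilde\Omega(\varepsilon^{-p_\beta})$ queries in dimension $O(\log^2(1/\varepsilon))$, even if $\delta=\infty$. For $\beta\le1/2$ it requires $\exp(\Omega(\varepsilon^{-1/9}))$ queries in dimension $O(\varepsilon^{-2/9})$ (Theorem 1).

**C2. Sharpness.** For $\beta>1/2$ and fixed $\delta$, the exponent $p_\beta$ is attained with polynomial dependence on the dimension (Theorem 2). Among such bounds, the exponent $5$ of [1] can thus be lowered to $2$ and no further. Ordinary Goldstein stationarity has exponent at most $1$ for every $\beta>0$, so the gap between the two notions is unbounded as $\beta\downarrow1/2$.

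**C3. The range of validity of PZOS.** PZOS converges at a polynomial rate for every $\beta>1/2$ (Proposition 1). At $\beta=1/2$, a suitable cost makes it follow any prescribed bounded Lipschitz vector field, unrelated to the objective (Theorem 3).

Section 2 fixes the model and Section 3 describes the hard instances. Section 4 states the complexity bounds, and Section 5 gives the example. The remaining proofs are in the appendices.

### 1.1 Related Work

**Zeroth-order methods and Goldstein stationarity.** Finite-time guarantees for Goldstein stationarity began with Zhang et al. [2] and were extended to function values in [3, 4]. For Lipschitz responses, running the method of Kornowski and Shamir [4] at radius $\Theta(\varepsilon)$ gives partial stationarity with $O(d_x\varepsilon^{-4})$ queries. Davis et al. [5] trade a power of $1/\varepsilon$ for a factor of the dimension, using gradients. Jiang and Bolognani [6] study a related approximate hypergradient for nonsmooth responses.

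**Lower bounds.** Smooth stationarity requires $\Omega(\varepsilon^{-2})$ queries in high dimension [7]. Ou, Paudice and Wang [8] prove $\widetilde\Omega(\varepsilon^{-2})$ already in dimension six. Such bounds transfer to Goldstein stationarity by taking curvature $\varepsilon/\delta$, as in [9], and to the partial notion by taking $f(x,y)=y$. At fixed $\delta$, this transfer turns the exponent $2$ into $1$. Kornowski [10] proves $\Omega(\delta^{-1}\varepsilon^{-3})$ for zero-respecting first-order methods. His dimension is as large as the bound itself, so the result does not constrain bounds with a general polynomial factor in the dimension. We know of no published lower bound that uses the freezing of $\nabla f$.

**Tools.** The exponent $1/2$ is the classical threshold of Young integration [11]. Theorem 3 adapts Whitney's function that is nonconstant on a connected set of critical points [12], in the form that Hajłasz [13] derived from Assouad's embedding [14]. The rotating term in our response is modelled on Nash's spirals [15]. Lemma 4 uses the chain argument of [7], and recursively hidden paths also appear in [8]. The search routine behind Theorem 2 is a form of Gaussian adaptation [16]; see also [17]. We use it to certify sharpness and claim no priority for it. The main new ingredient is Lemma 1.

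## 2 Problem Formulation

For $x\in\mathbb R^{d_x}$, the response $y^*(x)$ is the unique $y$ in a closed convex set $\mathcal Y\subseteq\mathbb R^{d_y}$ with $\langle G(x,y),y'-y\rangle\ge0$ for all $y'\in\mathcal Y$. Every continuous map is a response: take $G(x,y)=y-y^*(x)$ and $\mathcal Y=\mathbb R^{d_y}$.

**Assumption 1 (Bounded suboptimality).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Regularity).** The cost $f$ is $L_f$-Lipschitz with $L_g$-Lipschitz gradient. For some $\beta\in(0,1]$,
$$\|y^*(x)-y^*(x')\|\le L_y\|x-x'\|^\beta\qquad\text{whenever }\|x-x'\|\le1 .$$

The case $\beta=1$ is the setting of [1]. Smaller exponents arise from standard lower-level problems.

- Suppose $G$ is Lipschitz in $x$ and $\langle G(x,y)-G(x,y'),y-y'\rangle\ge c\|y-y'\|^{q+1}$ with $q\ge1$. Adding the two variational inequalities gives $\beta=1/q$. This covers single-class routing with latencies $a_eu^q+b_e$, $a_e>0$.
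- Suppose the follower minimizes a cost that is strongly convex in $y$ and Lipschitz in $x$. Adding the two quadratic growth inequalities gives $\beta=1/2$.

Let $\mathcal P_\beta$ be the class of instances with $\Delta=L_f=L_g=L_y=1$. If all four constants are at most $C_0\ge1$, then
$$y^*\mapsto y^*/C_0,\qquad f(x,y)\mapsto C_0^{-3}f(x,C_0y)\tag{1}$$
gives an instance in $\mathcal P_\beta$. This divides $F$, and all the subdifferentials below, by $C_0^3$.

An algorithm knows $f$ completely. It may use randomness and unlimited computation, query exact values $y^*(x)$ adaptively at arbitrary points, and output any point. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, and $c_\beta,C_\beta$ may depend on $\beta$. Asymptotic statements treat $\beta$ as fixed.

## 3 Our Hard Instances

Linearizing the cost at $(x,y^*(x))$ gives the *frozen objective*
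$$h_x(z)=\langle\nabla_xf(x,y^*(x)),z\rangle+\langle\nabla_yf(x,y^*(x)),y^*(z)\rangle .$$
Partial stationarity asks for a small convex combination of gradients of $h_x$. We will embed a smooth function $\phi:\mathbb R^n\to\mathbb R$ into an MPEC so that such a combination exists only where $\nabla\phi$ is small, even when the gradients are collected from the whole space.

Fix a smooth curve $\gamma:\mathbb R\to\mathbb R^m$, with $m$ an absolute constant, such that for $s=t'-t$,
$$\|\gamma(t')-\gamma(t)\|\le C\min\{|s|,|s|^{1/2}\},\qquad \|\gamma(t')-\gamma(t)\|^2\ge|s|\ \text{ if }|s|\ge1 .\tag{2}$$
Appendix A constructs one. Suppose $\|\nabla\phi\|,\|\nabla^2\phi\|\le M$, and encode the gradient as a unit vector:
$$\sigma(\xi)=\Big(\sqrt{1-\|q(\xi)\|^2},\ q(\xi)\Big)\in\mathbb R^{n+1},\qquad q=\frac{\nabla\phi}{2M}.$$
Choose a length $\eta$ and a slope $\lambda$, and put $\rho=\sqrt{\lambda\eta}$. For $x=\eta\,(t,\xi)\in\mathbb R\times\mathbb R^n$, define
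$$y^*(x)=\big(\lambda\eta\,\phi(\xi),\ \ \rho\,\gamma(t),\ \ \rho\,e^{it}\sigma(\xi)\big)\in\mathbb R\times\mathbb R^m\times\mathbb C^{n+1}.\tag{3}$$
We regard $\mathbb C^{n+1}$ as a real Euclidean space.

The first block carries the objective. The third block rotates in a plane determined by $\nabla\phi(\xi)$. The leader will be rewarded for increasing $t$ and charged an equal amount for the rotation. In the frozen objective, rotation in any other plane is charged less, which leaves a negative derivative in $t$. Finally, the charge must accumulate from one turn to the next. The second block separates different turns just enough for a single smooth cost to do this.

**Lemma 1 (Paraboloid lemma).** *Let $\beta\in[1/2,1]$, $M\ge1$, $0<\eta\le1$ and $0<\lambda\le\min\{1/M,\eta^{2\beta-1}\}$. There is a cost $f$, depending only on $n,\lambda,\eta$, such that the following holds for every $C^\infty$ function $\phi$ with $\|\nabla\phi\|,\|\nabla^2\phi\|\le M$.*

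1. *The response (3) is $C^\infty$ and Lipschitz, and Assumption 2 holds with exponent $\beta$ and absolute constants.*
2. *$F(x)=\lambda\eta\,\phi(\xi)$.*
3. *For all $x=\eta(t,\xi)$ and all $x'$, the gradient $\nabla h_x(x')$ lies in $\lambda\,\Pi(\xi)$, where*
$$\Pi(\xi)=\big\{(g_1,g_2)\in\mathbb R\times\mathbb R^n:\ \|g_2-\nabla\phi(\xi)\|^2\le-18M^2g_1\big\}.$$

The set $\lambda\Pi(\xi)$ is a closed convex paraboloid whose apex is the true gradient $\nabla F(x)$. Convex combinations cannot leave it. A combination with a small first coordinate must therefore be close to $\nabla F(x)$.

## 4 Main Result

**Goldstein stationarity.** For a continuous function $h$, let $h^\mu(z)$ be its average over the ball $\mathbb B(z,\mu)$. This function is $C^1$ [18]. Define
$$\partial_\delta h(x)=\overline{\operatorname{conv}}\,\{\nabla h^\mu(z):\ \mu>0,\ \|z-x\|+\mu\le\delta\}.$$

**Definition 1.** A point $x$ is *$(\delta,\varepsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\varepsilon$. It is *$(\delta,\varepsilon)$-partial Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta h_x(x))\le\varepsilon$.

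This extends the notions of [1] to continuous responses. By Clarke's chain rule, the partial subdifferential of [1] is the usual Goldstein subdifferential of $h_x$ at $x$. For Lipschitz $h$, our set $\partial_\delta h(x)$ is contained in the usual one [3], so our upper bounds apply to the definitions of [1]. For $C^1$ functions the two sets coincide. Our hard responses are smooth, so the lower bounds also apply to those definitions.

**Theorem 1 (Lower bound).** *Let $\beta\in(0,1]$ and $0<\varepsilon\le c_\beta$, and consider either of the following cases:*

- *(a) $\beta>1/2$, $\ d_x\ge C_\beta\log^2(1/\varepsilon)$, and $\ Q=c_\beta\,\varepsilon^{-p_\beta}\big/\log^{6p_\beta+3}(1/\varepsilon)$;*
- *(b) $\beta\le1/2$, $\ d_x\ge\varepsilon^{-2/9}$, and $\ Q=\exp(c\,\varepsilon^{-1/9})$.*

*There are a cost $f$ and a finite family of $C^\infty$ responses, with $d_y\le3d_x$ and each $(f,y^*)\in\mathcal P_\beta$, with the following property. For every $\delta\in(0,\infty]$ and every randomized algorithm making at most $Q$ queries, there is a response in the family on which the output is $(\delta,\varepsilon)$-partial Goldstein stationary with probability at most $1/10$.*

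**Theorem 2 (Upper bound).** *Let $\delta,\varepsilon,\zeta\in(0,1]$. On $\mathcal P_\beta$, a randomized algorithm using $\widetilde O\big(d_x^{11/2}/(\mu\varepsilon)\big)$ queries returns, with probability at least $1-\zeta$:*

- *(a) a $(\delta,\varepsilon)$-partial Goldstein stationary point, if $\beta>1/2$ and $\mu=\min\{\delta,(\varepsilon/2)^{1/(2\beta-1)}\}$;*
- *(b) a $(\delta,\varepsilon)$-Goldstein stationary point, for any $\beta>0$ and $\mu=\delta$.*

*Here $\widetilde O$ hides powers of $\log(2d_x/(\mu\varepsilon\zeta))$.*

Thus, for fixed $\delta$ and $\beta>1/2$, the infimum of the exponents $p$ for which $\operatorname{poly}(d_x)\,\varepsilon^{-p}$ queries suffice for partial stationarity is exactly $p_\beta$. For $\beta\le1/2$ there is no such exponent. The same is true for the expected-residual criterion of [1]. The lower bound transfers by Markov's inequality. The upper bound transfers by taking $\zeta$ small, since the residual never exceeds $1+d_x/\delta$ for $\delta\le1$.

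**Proof sketch of Theorem 1.** The proof has three steps.

**Step 1: The public cost (Appendix B.1).** We prescribe the value and gradient of the cost on a set that contains the graph of every response (3), and extend them to the whole space. This proves Lemma 1.

**Step 2: A long descent with small gradients (Appendix B.2).** Lemma 1 loses powers of $M$, so we need a hard function whose gradient is small everywhere. A binary counter with random keys gives one with $M=O(k^3)$, in dimension $32k^2$, that requires about $2^k$ queries.

**Step 3: Scaling (Appendix B.3).** Up to powers of $k$, we take $\lambda=\varepsilon$ and $\eta=\lambda^{1/(2\beta-1)}$. Assumption 1 then allows $2^k\approx1/(\lambda\eta)=\varepsilon^{-p_\beta}$. At $\beta=1/2$ the Hölder condition places no lower limit on $\eta$.

## 5 Examples at the Threshold

### 5.1 PZOS above the threshold

PZOS [1] draws $v_t$ uniformly from the unit sphere and sets $x_{t+1}=x_t-\alpha g_t$, where
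$$g_t=\nabla_xf+H_t^\top\nabla_yf,\qquad H_t=\frac{d_x}{2\mu}\big(y^*(x_t+\mu v_t)-y^*(x_t-\mu v_t)\big)v_t^\top .$$
The gradients of $f$ are taken at $(x_t,y^*(x_t))$, and the output is a uniformly random iterate. The baseline ZOS applies the same two-point formula directly to $F$.

**Proposition 1.** *Fix $\beta>1/2$ and let $\delta,\varepsilon\in(0,1]$. On $\mathcal P_\beta$, with $x_0=0$ and suitable $\alpha$ and $\mu$, PZOS reaches expected partial Goldstein residual at most $\varepsilon$ in $\operatorname{poly}(d_x,1/\delta,1/\varepsilon)$ iterations.*

### 5.2 A follower that hides the objective

**Theorem 3.** *For every $d_x$ there is a $1/2$-Hölder response $y^*$ with the following properties.*

1. *It is the unique minimizer of a follower cost that is Lipschitz in $x$, and strongly convex with Lipschitz gradient in $y$.*
2. *For every bounded Lipschitz function $F$ and every bounded Lipschitz vector field $W$ on $\mathbb R^{d_x}$, there is a Lipschitz cost $f$ with Lipschitz gradient such that, for all $x$,*
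$$f(x,y^*(x))=F(x),\qquad\nabla_xf(x,y^*(x))=W(x),\qquad\nabla_yf(x,y^*(x))=0 .$$

*Proof.* By Assouad's theorem [14], there are a constant $L$ and a map $y^*$ into a finite-dimensional Euclidean space with
$$\|x-x'\|\le\|y^*(x)-y^*(x')\|^2\le L\|x-x'\|\qquad\text{for all }x,x'.\tag{4}$$

For part 1, put $g(x,y)=\sup_z\{\|y-y^*(z)\|^2-2L\|x-z\|\}$. By (4),
$$\|y-y^*(x)\|^2\le g(x,y)\le2\|y-y^*(x)\|^2 ,$$
so $y^*(x)$ is the unique minimizer. As a supremum, $g$ is $2L$-Lipschitz in $x$ and $2$-strongly convex in $y$. Its Moreau envelope $\min_{y'}\{g(x,y')+\|y-y'\|^2\}$ has the same minimizer and is still Lipschitz in $x$. In $y$, it is strongly convex with Lipschitz gradient.

For part 2, prescribe the value $F(x)$ and the gradient $(W(x),0)$ at $P=(x,y^*(x))$. For two such points, (4) gives
$$|F(x')-F(x)-\langle W(x),x'-x\rangle|\le K\|x-x'\|\le K\|P-P'\|^2,$$
where $K=\operatorname{Lip}F+\sup\|W\|$. The prescribed values are bounded, and the prescribed gradients are bounded and Lipschitz in $P$. The extension lemma (Lemma 3, Appendix A) provides $f$. ∎

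On these instances the partial subdifferential is $\{W(x)\}$ for every radius. Since $\nabla_yf=0$, this does not depend on how a Jacobian of $y^*$ is defined. Moreover, $g_t=W(x_t)$ for every $\mu$, with zero variance.

**Example 1 (No partial Goldstein point).** Take $d_x=1$, $F(x)=1-\cos x$ and $W\equiv1$. No point is $(\delta,\varepsilon)$-partial Goldstein stationary for any $\delta$ and any $\varepsilon<1$, although $F$ is smooth and attains its minimum.

**Example 2 (PZOS finds the maximum).** Keep $F$ and take $W=-F'$. The two methods become
$$\text{PZOS: }\ x_{t+1}=x_t+\alpha\sin x_t,\qquad\quad\text{ZOS: }\ x_{t+1}=x_t-\alpha\,\frac{\sin\mu}{\mu}\sin x_t .$$
For all $\alpha,\mu\in(0,1]$ and $x_0\in(0,\pi)$, the ZOS iterates decrease to the global minimizer $0$. The PZOS iterates increase to the global maximizer $\pi$.

**Limitations.** Our bounds match up to logarithms in dimension $\Theta(\log^2(1/\varepsilon))$. We do not determine the best dependence on $d_x$, or the exponent in a fixed dimension. The hard costs depend on $\varepsilon$, and the hard responses are not routing or security games.

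Structure in the cost can remove the threshold. If $f$ is concave in $y$, the error term in (8) below improves to $2\|z\|^{1+\beta}$. The proof of Theorem 2 then gives the exponent $1+1/\beta$ for every $\beta>0$.

## References

[1] M. Fischer and D. Paccagnan. Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs. arXiv:2605.16685.

[2] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[3] T. Lin, Z. Zheng and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

[4] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR* 25, 2024.

[5] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

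[6] Z. Jiang and S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021.

[7] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[8] W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[9] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[10] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[11] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[12] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[13] P. Hajłasz. Whitney's example by way of Assouad's embedding. *Proc. Amer. Math. Soc.* 131, 2003.

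[14] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[15] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[16] G. Kjellström and L. Taxén. Stochastic optimization in system design. *IEEE Trans. Circuits Syst.* 28, 1981.

[17] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.

[18] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

[19] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.

[20] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

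# Technical appendices

## A Preliminaries

**Lemma 2.** *Let $h$ be continuous with $\operatorname{dist}(0,\partial_\delta h(x))>\varepsilon$. There is a unit vector $u$ such that $h(z+tu)\le h(z)-\varepsilon t$ whenever $t\ge0$ and $z,z+tu\in\mathbb B(x,\delta)$.*

*Proof.* Let $g$ be the element of least norm in $\partial_\delta h(x)$, and put $u=-g/\|g\|$. Then $\langle\nabla h^\mu,u\rangle\le-\varepsilon$ on $\mathbb B(x,\delta-\mu)$. Integrate along a segment in the open ball and let $\mu\to0$. The inequality extends to the closed ball by continuity. ∎

We use the following theorem of Wells [19]; see also [20]. Let values $u(P)$ and vectors $V(P)$ be given on a subset of a Euclidean space. They are the values and gradients of a globally defined function with $L$-Lipschitz gradient if, for all $P,P'$ in the subset,
$$u(P')-u(P)-\tfrac12\langle V(P)+V(P'),P'-P\rangle\le\tfrac L4\|P'-P\|^2-\tfrac1{4L}\|V(P')-V(P)\|^2 .$$

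**Lemma 3 (Extension).** *Suppose that on a set $Z$ we have $|u|\le K$, $\|V\|\le K$, the map $V$ is $K$-Lipschitz, and*
$$|u(P')-u(P)-\langle V(P),P'-P\rangle|\le K\|P'-P\|^2 .$$
*Then some function with values $u$ and gradients $V$ on $Z$ is $11K$-Lipschitz and has $10K$-Lipschitz gradient.*

*Proof.* Also prescribe $u=0$ and $V=0$ at all points at distance at least $1$ from $Z$. The hypotheses persist with $2K$ in place of $K$. Put $r=\|P'-P\|$. Averaging the remainder bounds for $(P,P')$ and $(P',P)$ shows that the left side of Wells' condition is at most $2Kr^2$. For $L=10K$ the right side is at least $2.4Kr^2$, so an extension exists. Every point either has prescribed gradient zero or lies within distance $1$ of $Z$. Hence the gradient has norm at most $11K$. ∎

**The curve (2).** Let $\Gamma$ satisfy (4) on the real line. Convolve it with a smooth probability density supported in $[-1/(16L),1/(16L)]$. The result is within $1/4$ of $\Gamma$, satisfies the upper bound in (4), and has bounded derivative. Let $\gamma$ be twice this convolution. For $|s|\ge1$ its increments have norm at least $2(|s|^{1/2}-1/2)\ge|s|^{1/2}$.

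## B Proof of Theorem 1

### B.1 The public cost

*Proof of Lemma 1.* **Construction of $f$.** Let
$$Z=\{(\eta t,\ \rho\gamma(t),\ \rho e^{it}\sigma):\ t\in\mathbb R,\ \sigma\in\mathbb R^{n+1},\ \|\sigma\|=1\}.$$
On $Z$ prescribe $u=0$ and $V=(-\lambda,\ 0,\ i\rho e^{it}\sigma)$. Then $\|V\|\le2$, and $V$ is $1$-Lipschitz.

Take $P,P'\in Z$, and put $s=t'-t$ and $\chi=\langle\sigma,\sigma'\rangle$. Since $\langle ie^{it}\sigma,e^{it'}\sigma'\rangle=\chi\sin s$ and $\lambda\eta=\rho^2$, the remainder in Lemma 3 equals $\rho^2|s-\chi\sin s|$.

- If $|s|\ge1$, the remainder is at most $2\rho^2|s|$. By (2), this is at most $2\|P'-P\|^2$.
- If $|s|\le1$, then $\cos s\ge1/2$ and $1-\cos s\ge s^2/4$. Hence
$$|s-\chi\sin s|\le\frac{|s|^3}{6}+(1-\chi)\le2(1-\cos s)+2(1-\chi)\cos s=\|e^{it'}\sigma'-e^{it}\sigma\|^2 ,$$
and the remainder is at most $\|P'-P\|^2$.

Lemma 3 with $K=2$ gives an extension $\psi$. Let $x_1$ be the first coordinate of $x$, write $y=(y_0,y_1,y_2)$ for the blocks in (3), and set
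$$f(x,y)=y_0+\psi(x_1,y_1,y_2).$$
This cost does not depend on $\phi$, and $L_f,L_g$ are absolute constants. Since $\psi=0$ on $Z$, part 2 holds.

**Regularity of the response.** We have $\|q\|\le1/2$ and $\|Dq\|\le1/2$, so $\sigma$ is smooth and $\|D\sigma\|\le1$. Thus $y^*$ is smooth and Lipschitz. Its first block is $1$-Lipschitz because $\lambda M\le1$. With $r=\|x-x'\|/\eta$, the other two blocks change by at most
$$C\rho\min\{r,r^{1/2}\}\le C\rho\,r^\beta=C\sqrt{\lambda\eta^{1-2\beta}}\;\|x-x'\|^\beta\le C\|x-x'\|^\beta .$$
This proves part 1.

**The frozen objective.** Let $x'=\eta(t',\xi')$, $s=t'-t$ and $\chi=\langle\sigma(\xi),\sigma(\xi')\rangle$. The prescribed gradients give
$$h_x(x')=\lambda\eta\big(\phi(\xi')-t'+\chi\sin s\big).$$
Therefore $\nabla h_x(x')=\lambda(g_1,g_2)$, where
$$g_1=\chi\cos s-1,\qquad g_2=\nabla\phi(\xi')+\sin s\;D\sigma(\xi')^\top\sigma(\xi).$$

Put $\omega=\|\sigma(\xi)-\sigma(\xi')\|$. Since $\|q\|\le1/2$, we have $\chi\ge1/2$, and so $g_1\le\chi-1=-\omega^2/2$. The definition of $\sigma$ gives $\|\nabla\phi(\xi')-\nabla\phi(\xi)\|\le2M\omega$. Since $\sigma$ has constant norm, $D\sigma(\xi')^\top\sigma(\xi')=0$, and so $\|D\sigma(\xi')^\top\sigma(\xi)\|\le\omega$. Consequently
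$$\|g_2-\nabla\phi(\xi)\|^2\le9M^2\omega^2\le-18M^2g_1 .\qquad∎$$

### B.2 A long descent with small gradients

**Lemma 4.** *There is an absolute constant $C_*\ge1$ with the following property. For every $k\ge1$ there is a finitely supported random $C^\infty$ function $\phi$ on $\mathbb R^{32k^2}$ such that*
$$\|\nabla\phi\|,\ \|\nabla^2\phi\|\le C_*k^3,\qquad\phi(0)-\inf\phi\le C_*k^32^k .$$
*An algorithm making at most $2^k-2$ queries to $(\phi,\nabla\phi)$ outputs a point with $\|\nabla\phi\|\le1/2$ with probability at most $1/10$.*

*Proof.* **The counter.** Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the ramp
$$R_{[l,r]}(a)=2\int_{-\infty}^a\theta(s-l)\,\theta(r-s)\,ds .$$
It vanishes for $a\le l$ and is constant for $a\ge r$. Its slope lies in $[0,2]$ and equals $2$ on $[l+1,r-1]$. Put
$$\ell_j=2^jk,\qquad R_j=R_{[0,\ell_j+2]},\qquad U=R_{[-7,2]}\le18,\qquad\theta_j(a)=\theta\big((a-1)/\ell_j\big).$$

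We define $B_j:\mathbb R^{2^j-1}\to[0,D_j]$ for $0\le j\le k$, starting from $B_0=D_0=0$. For $j\ge1$, split the argument as $(\mathbf a^-,a,\mathbf a^+)$, where $a$ is the middle entry. Write $B^\pm=B_{j-1}(\mathbf a^\pm)$ and
$$S=\theta\big(3-(D_{j-1}-B^-)/k\big).$$
Thus $S=1$ if $D_{j-1}-B^-\le2k$, and $S=0$ if $D_{j-1}-B^-\ge3k$. Set
$$B_j=R_j(a)+(1-\theta_j(a))\big[B^-+S\,U(a)\big]+\theta_j(a)\big[D_{j-1}+18+B^+\big],\tag{5}$$
$$D_j=\sup R_j+2D_{j-1}+18 .$$
The first bracket in (5) never exceeds the second. Informally, maximizing $B^-$ switches on a slope in $a$, and increasing $a$ then replaces $B^-$ by a fresh copy $B^+$.

**The keys.** Let $N=2^k-1$. Write $\xi=(v_1,\dots,v_k)$ with $v_j\in\mathbb R^{32k}$, and put $[v]=\sqrt{1+\|v\|^2}$. Draw unit vectors $\kappa_1,\dots,\kappa_N$ independently and uniformly from $\{\pm(32k)^{-1/2}\}^{32k}$. If $2^{j-1}$ is the largest power of two dividing $i$, define
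$$a_i(\xi)=2\langle\kappa_i,v_j\rangle-[v_j].$$
The middle entry of each copy of $B_j$ then uses $v_j$, while its two halves use only $v_1,\dots,v_{j-1}$. Finally, let
$$\phi(\xi)=\sum_{j=1}^k[v_j]-B_k\big(a_1(\xi),\dots,a_N(\xi)\big).$$

**Claim 1.** *If $j\ge1$ and the last entry of the argument is nonpositive, then $D_j-B_j\ge3k$.*

For $j=1$ we have $B_1\le18$ and $D_1\ge4k+18$. For $j>1$, bounding the first bracket of (5) by the second gives $D_j-B_j\ge D_{j-1}-B^+$, and induction applies.

**Claim 2.** *On the set where $a_i\le0$ for all $i\ge l$, the function $B_j$ depends only on $a_1,\dots,a_l$.*

If $l>2^{j-1}$, apply induction to $B^+$. Otherwise $a\le0$, so $B_j=B^-+S\,U(a)$. This settles $l=2^{j-1}$. If $l<2^{j-1}$, Claim 1 gives $S=0$, and induction applies to $B^-$.

**Claim 3.** *For any keys and any $\nu\ge1$, if the gradient of $\sum_{l\le j}[v_l]-\nu B_j$ has norm at most $1/2$ at a point, then $D_j-B_j\le2j$ there.*

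The case $j=0$ is trivial. For $j\ge1$, the ordering of the brackets gives
$$w:=\nu\,\partial_aB_j\ \ge\ R_j'(a)+(1-\theta_j(a))\,S\,U'(a)\ \ge\ 0 .$$
Let $\kappa$ be the middle key and $\hat v=v_j/[v_j]$. The gradient in $v_j$ is $(1+w)\hat v-2w\kappa$. Its norm is at least $w-1$, so $w<2$. We exclude three ranges of $a$.

- Suppose $a\le-6$. Since $|a|\le3[v_j]$, we have $[v_j]\ge2$ and $\|\hat v\|^2\ge3/4$. Also $\langle\kappa,\hat v\rangle\le1/2$. Hence $\|\hat v-s\kappa\|^2\ge3/4-s+s^2\ge1/2$ for every $s\ge0$, and the gradient in $v_j$ has norm greater than $1/2$.
- Suppose $-6<a<1$. Then $\theta_j(a)=0$. The gradient in $v_1,\dots,v_{j-1}$ equals that of $\sum_{l<j}[v_l]-\nu'B^-$, where $\nu'=\nu\,(1+U(a)\,\partial S/\partial B^-)\ge1$ is evaluated at the point. By induction $D_{j-1}-B^-\le2k$. So $S=1$ and $w\ge U'(a)=2$, a contradiction.
- Suppose $1\le a\le\ell_j+1$. Then $w\ge R_j'(a)=2$, again a contradiction.

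Thus $a>\ell_j+1$, so $\theta_j(a)=1$ and $\sup R_j-R_j(a)\le2$. Induction applied to $B^+$ proves the claim.

Claims 1 and 3 together show that
$$\|\nabla\phi(\xi)\|\le1/2\quad\Longrightarrow\quad a_N(\xi)>0 .\tag{6}$$

**Size estimates.** We have $\sup R_j\le2\ell_j+4$ and $\ell_j=2\ell_{j-1}$. Hence $D_j/\ell_j\le D_{j-1}/\ell_{j-1}+13$, and $D_j\le13k\ell_j$. In particular, $\phi(0)-\inf\phi\le D_k\le13k^22^k$.

Regard (5) as a function $\Phi(a,B^-,B^+)$ on $\mathbb R\times[0,D_{j-1}]^2$. Differentiating, and using $D_j\le13k\ell_j$ and $\ell_j\ge k$, gives
$$|\Phi_a|\le Ck,\quad|\Phi_-|+|\Phi_+|\le1+C/k,\quad|\Phi_{aa}|\le C,\quad|\Phi_{a\pm}|\le C/k,\quad|\Phi_{--}|\le C/k^2,$$
and $\Phi_{+-}=\Phi_{++}=0$. Moreover, $\|\nabla a_i\|\le3$ and $\|\nabla^2a_i\|\le1$. Let $X_j$ and $Y_j$ be the suprema, over all keys and all $\xi$, of the norms of the gradient and Hessian of $B_j$ in $\xi$. The chain rule gives
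$$X_j\le(1+C/k)X_{j-1}+Ck,\qquad Y_j\le(1+C/k)Y_{j-1}+Ck+C(1+X_{j-1}/k)^2 .$$
Since $(1+C/k)^k\le e^C$, we obtain $X_k=O(k^2)$ and then $Y_k=O(k^3)$. The term $\sum_j[v_j]$ adds at most $\sqrt k$ and $1$ to these bounds, respectively.

**The query bound.** Pad the algorithm so that it queries $\xi^1,\dots,\xi^{N-1}$ and outputs $\xi^N$. Let $\phi_l$ be $\phi$ with $a_i$ replaced by $0$ for all $i>l$. Consider an auxiliary run, with the same random seed, in which query $l$ is answered using $\phi_l$.

In this run, $\xi^l$ is independent of $\kappa_l,\dots,\kappa_N$. For $i\ge l$, the event $a_i(\xi^l)\ge0$ requires $\langle\kappa_i,v\rangle>\|v\|/2$, where $v$ is the relevant block of $\xi^l$. By Hoeffding's inequality, it has probability at most $e^{-4k}$. Hence, except with probability $N^2e^{-4k}\le1/10$, we have $a_i(\xi^l)<0$ for all $l\le i$.

On this event, Claim 2 shows that $\phi=\phi_l$ in a neighbourhood of $\xi^l$. By induction on $l$, the true and auxiliary runs coincide. Since $a_N(\xi^N)<0$, implication (6) completes the proof. ∎

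### B.3 Scaling

Let $C_0\ge1$ bound the constants in Lemma 1. Suppose that $k$, $M\ge C_*k^3$, $\lambda=100C_0^3M^2\varepsilon$ and $\eta\le1$ satisfy
$$\lambda M\le1,\qquad\lambda\le\eta^{2\beta-1},\qquad\lambda\eta M2^k\le1 .\tag{7}$$
Apply Lemma 1 to the functions of Lemma 4, with $n=32k^2$. The last condition in (7) gives $\Delta\le1$. After the normalization (1), all instances lie in $\mathcal P_\beta$ and share the same cost. If $d_x>n+1$, leave the extra coordinates unused. For large $k$ we have $d_y=1+m+2(n+1)\le3d_x$.

Suppose that $x=\eta(t,\xi)$ is $(\delta,\varepsilon)$-partial Goldstein stationary for a normalized instance, with any $\delta\le\infty$. The set $\Pi(\xi)$ is closed and convex, so by Lemma 1 it contains a vector of norm at most $C_0^3\varepsilon/\lambda=1/(100M^2)$. Therefore
$$\|\nabla\phi(\xi)\|\le0.01+\sqrt{0.18}<1/2 .$$
By (3), one query to $(\phi,\nabla\phi)$ answers one response query. Lemma 4 now shows that $2^k-2$ response queries succeed with probability at most $1/10$ on average over the family, and hence on some member of it. It remains to choose the parameters.

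**Case (a).** Let $\bar k=p_\beta\log_2(1/\varepsilon)$, and set
$$M=C_*\bar k^3,\qquad\eta=\lambda^{1/(2\beta-1)},\qquad k=\big\lfloor-\log_2(M\lambda^{p_\beta})\big\rfloor .$$
Then $\lambda\eta=\lambda^{p_\beta}$. For small $\varepsilon$, we have $\eta\le1$ and $1\le k\le\bar k$, and (7) holds. The dimension $n+1$ is $O(\log^2(1/\varepsilon))$, and
$$2^k\ge\frac1{2M\lambda^{p_\beta}}\ge\frac{c_\beta\,\varepsilon^{-p_\beta}}{\log^{6p_\beta+3}(1/\varepsilon)} .$$

**Case (b).** Since $\mathcal P_{1/2}\subseteq\mathcal P_\beta$, we may take $\beta=1/2$. Set $k=\lfloor c'\varepsilon^{-1/9}\rfloor$, $M=C_*k^3$ and $\eta=2^{-k}$. For a small absolute constant $c'$, we have $\lambda M=100C_0^3C_*^3k^9\varepsilon\le1$, which implies all of (7). Also $n+1\le\varepsilon^{-2/9}$. This proves Theorem 1. ∎

## C Proof of Theorem 2

Write $d=d_x$ and $\mathbb B=\mathbb B(0,1)$. By Lemma 2, a descent step amounts to finding a distant point in a set that extends along an unknown direction. We solve that problem first.

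### C.1 Following an unknown direction

**Lemma 5.** *Let $\ell\ge C\log(2d)$ and $\Lambda=d\ell$. There is a procedure that makes $O(\Lambda^5\log^3\Lambda)$ membership queries to a closed set $A\subseteq\mathbb B$. It either reports failure or returns a point of $A$ of norm at least $s_0=c/\sqrt\Lambda$. It succeeds with probability at least $1/4$ whenever $A\supseteq\mathbb B(0,e^{-\ell})$ and $(A+\mathbb R_+u)\cap\mathbb B=A$ for some unit vector $u$.*

*Proof.* The procedure reports failure if it needs a query outside $\mathbb B$. We analyse it with an oracle for $\hat A=A+\mathbb R_+u$, and bound the probability of such a query at the end.

Let $\varphi$ be the standard normal density. Let $T$ be the least number with $T\ge2$ and $T\varphi(T)\le\tau$, where $\tau=1/(20\Lambda T^2)$. Then $T=O(\sqrt{\log\Lambda})$. Put $K=\lceil4\Lambda/\tau\rceil$ and $r=10s_0$.

**The procedure.** Maintain a Gaussian vector $a+Lz$, with $z\sim N(0,I)$. Start from $a=0$ and $L=e^{-2\ell}I$. In each round let $A'=\{z:a+Lz\in\hat A\}$, and form empirical estimates $\hat b,\hat H$ of
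$$b=\mathbb E[\mathbf 1_{A'}(z)\,z],\qquad H=\mathbb E[\mathbf 1_{A'}(z)(zz^\top-I)].$$
Let $w$ be a unit eigenvector for the largest eigenvalue of $\hat H$. Put $D=(I-\tau ww^\top)^{-1/2}$ and update
$$a\leftarrow a+LD^2\hat b/2,\qquad L\leftarrow LD .$$
Stop once $\max\{\|a\|,\|L\|\}\ge r$. Draw one more sample, and return it if it lies in $A$ and has norm at least $s_0$. Otherwise report failure.

Each round multiplies $\det L$ by at least $e^{\tau/2}$, and initially $\det L=e^{-2\Lambda}$. Since $r\le1$, there are at most $K$ rounds.

For a unit vector $v$, the variables $\mathbf 1_{A'}(z)\langle v,z\rangle$ and $\mathbf 1_{A'}(z)(\langle v,z\rangle^2-1)$ are subexponential with absolute constants. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points [21]. With $O((d+\log K)/\tau^2)$ samples per round, we get $\|\hat b-b\|\le\tau$ and $\|\hat H-H\|\le\tau$ in all rounds, with probability at least $0.99$. The total number of samples is $O(\Lambda^2/\tau^3)=O(\Lambda^5\log^3\Lambda)$. Assume from now on that the estimates are this accurate.

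**Stretching is cheap in some direction.** Let $u'=L^{-1}u/\|L^{-1}u\|$. Every line parallel to $u'$ meets $A'$ in a half-line $\{\langle z,u'\rangle\ge s\}$, with $s\in[-\infty,\infty]$. We have
$$\int_s^\infty t\,\varphi(t)\,dt=\varphi(s),\qquad\int_s^\infty(t^2-1)\varphi(t)\,dt=s\varphi(s)\ge-T\varphi(s)-T\varphi(T).$$
Averaging over the lines gives $u'^\top Hu'\ge-T\|b\|-\tau$. Hence $w^\top Hw\ge-T\|b\|-3\tau$.

**Little mass is lost.** Let $P$ and $P'$ be the probabilities of $\hat A$ before and after a round. In the old coordinates, the new law is $N(D^2\hat b/2,D^2)$. Its log-density relative to $N(0,I)$ is
$$\tfrac12\log(1-\tau)+\tfrac\tau2\langle w,z\rangle^2+\tfrac12\langle\hat b,z\rangle-\tfrac18\hat b^\top D^2\hat b .$$
Use $e^y-1\ge y$, $\log(1-\tau)\ge-\tau-\tau^2$ and $\|D^2\|\le2$ to obtain
$$\begin{aligned}P'-P&\ge\tfrac\tau2w^\top Hw+\tfrac14\|b\|^2-\tfrac14\|\hat b-b\|^2-\tfrac12\tau^2\\&\ge\tfrac14\|b\|^2-\tfrac12\tau T\|b\|-\tfrac94\tau^2\ \ge\ -\tfrac14\tau^2(T^2+9)\ \ge\ -\tau^2T^2 .\end{aligned}$$
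Initially $P\ge1-de^{-2\ell}\ge3/4$, by Markov's inequality. Since $K\tau^2T^2\le5\Lambda\tau T^2=1/4$, we have $P\ge1/2$ at termination.

**The final sample.** If $\|L\|\ge r$, some one-dimensional projection of the sample has standard deviation at least $r$. Otherwise $\|a\|\ge r>\|L\|$, and we project on the direction of $a$. In both cases the sample has norm at least $r/10$ with probability at least $0.8$. So with probability at least $0.3$ it lies in $\hat A$ and has norm at least $s_0$.

It remains to keep the queries inside $\mathbb B$. Since $\|b\|\le\mathbb E\max\{z_1,0\}<1/2$, we have $\|\hat b\|\le1$. A round therefore at most doubles $\max\{\|a\|,\|L\|\}$. This quantity starts below $r$ when $C$ is large, so it never exceeds $2r$. With probability at least $0.99$, all the standard Gaussian samples have norm $O(\sqrt\Lambda)$. For small $c$, all queries then lie in $\mathbb B$. The success probability is at least $0.99\cdot0.3-0.01>1/4$. ∎

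### C.2 The outer iteration

Start at $x=0$. At the current point, let $h=h_x$ in case (a) and $h=F$ in case (b). Put $\ell=C_\beta\log(2d/(\mu\varepsilon))$ and
$$A=\{z\in\mathbb B:\ h(x+\mu z)-h(x)+\varepsilon\mu\|z\|\le\varepsilon\mu s_0/4\}.$$
Once $y^*(x)$ is known, a membership test costs one response query. The left side of the defining inequality is at most $3\|z\|^\beta$, so $A\supseteq\mathbb B(0,e^{-\ell})$ for large $C_\beta$. If $x$ is not stationary in the required sense, Lemma 2 and the triangle inequality give $(A+\mathbb R_+u)\cap\mathbb B=A$.

Let $N_0=4/(\varepsilon\mu s_0)$. Run the procedure of Lemma 5 up to $\lceil4\log((N_0+1)/\zeta)\rceil$ times. If it returns a point $z$, move to $x+\mu z$. If every attempt fails, output $x$.

A returned point satisfies $h(x+\mu z)-h(x)\le-\frac34\varepsilon\mu\|z\|$. In case (a), smoothness of $f$ gives, for every $z\in\mathbb B$,
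$$F(x+z)-F(x)\le h_x(x+z)-h_x(x)+\|z\|^{2\beta},\tag{8}$$
and the choice of $\mu$ gives $\|\mu z\|^{2\beta}\le\frac12\varepsilon\mu\|z\|$. In both cases each move therefore lowers $F$ by at least $\varepsilon\mu s_0/4$, so there are at most $N_0$ moves.

A union bound over the visited points shows that the algorithm stops at a non-stationary point with probability at most $\zeta$. The number of queries is $\widetilde O(N_0d^5)=\widetilde O(d^{11/2}/(\mu\varepsilon))$. ∎

## D Proof of Proposition 1

Let $\mu\le\delta$, let $y_\mu$ be the average of $y^*$ over balls of radius $\mu$, and put $F_\mu(x)=f(x,y_\mu(x))$, as in [1]. By [18], $Jy_\mu(x)=\frac d\mu\mathbb E[y^*(x+\mu v)v^\top]$, with $v$ uniform on the sphere. Hence $\mathbb E[H_t\mid x_t]=Jy_\mu(x_t)$, and
$$\bar g_t:=\mathbb E[g_t\mid x_t]=\nabla(h_{x_t})^\mu(x_t)\in\partial_\delta h_{x_t}(x_t).$$

The Hölder condition gives $\|y_\mu-y^*\|\le\mu^\beta$ and $\|H_t\|,\|Jy_\mu\|\le d\mu^{\beta-1}$. Therefore
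$$\|\bar g_t-\nabla F_\mu(x_t)\|\le(1+d\mu^{\beta-1})\mu^\beta\le2d\mu^{2\beta-1}.$$

Put $E=2d/\mu$, so that $\|g_t\|\le E$. For $\|x-x'\|\le1$, the formula for $Jy_\mu$ gives $\|Jy_\mu(x)-Jy_\mu(x')\|\le E\|x-x'\|^\beta$. It follows that $\|\nabla F_\mu(x)-\nabla F_\mu(x')\|\le2E^2\|x-x'\|^\beta$. If $\alpha E\le1$, then
$$\mathbb E[F_\mu(x_{t+1})\mid x_t]\le F_\mu(x_t)-\tfrac\alpha2\|\bar g_t\|^2+\tfrac\alpha2(2d\mu^{2\beta-1})^2+2E^2(\alpha E)^{1+\beta}.$$

Since $|F_\mu-F|\le1$, we have $F_\mu(0)-\inf F_\mu\le3$. Summing over $T$ iterations yields
$$\frac1T\sum_{t<T}\mathbb E\|\bar g_t\|^2\le4d^2\mu^{4\beta-2}+4E^4\alpha^\beta+\frac6{\alpha T}.$$
Because $\beta>1/2$, we can choose $\mu$, then $\alpha$, then $T$, so that each term is at most $\varepsilon^2/3$ and $T$ is polynomial in $d$, $1/\delta$ and $1/\varepsilon$. Jensen's inequality completes the proof. ∎
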